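# A CHAIN RULE IN THE HAUSDORFF DISTANCE FOR SEMIALGEBRAIC SET-VALUED MAPS AND APPLICATIONS TO SENSITIVITY ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the motion of the whole solution set of a parametric problem that is only Hölder stable. Let $S$ be a continuous semialgebraic map with nonempty compact values on a compact convex set, and let $\beta\in(0,1)$ be rational. We first prove that $S$ has finite Hausdorff length along every curve of smoothness $1/\beta$ if and only if a length estimate of order $\beta$ holds on semialgebraic arcs. In that case, $S$ is absolutely continuous along these curves, with speed in weak $L^{1/(1-\beta)}$. Next, we find the sharp order for $\alpha$-Hölder semialgebraic maps whose values satisfy a uniform near-convexity condition. For convex values, it is $\alpha/(2-\alpha)$. Finally, we treat one-parameter weak set-valued equilibrium problems built from smooth functions and semialgebraic sets. Robinson metric regularity of any positive order yields absolute continuity if the solution sets are uniformly nearly convex. Without the latter assumption, the length can be infinite.

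**Keywords.** Hausdorff distance; Parametric equilibrium problems; Robinson metric regularity; Semialgebraic set-valued maps; Sensitivity analysis; Variational sets.

## 1. Introduction

Sensitivity analysis asks how fast the solutions of a problem move when its data move. In vector problems the solutions form a set, and since the work of Tanino [1] the answer has been expressed by generalized derivatives of set-valued maps. Khanh and Tuan [2] introduced variational sets, and Anh [3] studied the sensitivity of set-valued equilibrium problems under weak efficiency. Wang, Lv, Fan, Yao, and Zhai [4] gave chain and sum rules for variational sets of type 2 and applied these sets to variational inequalities and equilibrium problems. Their results assume qualification conditions, star-shapedness, or a first-order form of Robinson metric regularity [5].

For degenerate problems, often only Hölder stability is available; see Li et al. [6] and Lee and Pham [7]. A Hölder estimate does not say that the solution set has a finite speed, or that its displacement is bounded by the integral of that speed. The missing property is absolute continuity in the Hausdorff distance, which is also the usual hypothesis on a moving set in Moreau's sweeping process [8].

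Two lines of work come closest. Daniilidis and Drusvyatskiy [9] obtained integrable bounds on the Lipschitz modulus of a semialgebraic set-valued map of one real variable. This does not cover data that are merely smooth. For smooth data, Ghisi and Gobbino [10] found the optimal regularity of radicals, and Parusiński and Rainer [11] found the optimal Sobolev exponents for roots of polynomials. These results follow finitely many points. The Hausdorff speed is a supremum over a continuum of solutions, and it turns out to obey different laws.

We obtain three results, all in finite dimensions.

- Theorem 3.1 characterizes the continuous semialgebraic compact-valued maps on a compact convex set that are absolutely continuous along all curves of a given rational smoothness $k>1$. It also gives a weak-type bound on the speed.
- Theorem 4.1 gives the sharp exponents for Hölder semialgebraic maps with uniformly nearly convex values. For example, a $1/2$-Hölder semialgebraic map with compact convex values is absolutely continuous along $C^{2,1}$ curves, with speed in weak $L^{3/2}$. Neither exponent can be improved. For a square root, the corresponding classes are $C^{1,1}$ and weak $L^2$.
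- Theorem 5.1 treats one-parameter equilibrium problems whose bifunction is smooth but need not be semialgebraic. It assumes Robinson metric regularity of some positive order and uniformly nearly convex solution sets. Example 5.1 shows that the second assumption cannot be dropped.

The near-convexity condition is suggested by [4, Lemma 4.1], where star-shapedness makes the two types of variational sets coincide. We require only that they approach each other at a power rate on small scales, a condition of the kind introduced by Shapiro [12]. The proofs use the quasi-convex decompositions of Kurdyka [13] and Kurdyka and Parusiński [14]. In Section 5 we follow Yomdin's idea of replacing smooth data by polynomials of controlled degree [15].

Section 2 collects definitions and tools. The chain rule is proved in Section 3. Section 4 gives the sharp exponents and applies them to variational inequalities. Section 5 deals with equilibrium problems, and Section 6 concludes.

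## 2. Preliminaries

All spaces are Euclidean. Let $\mathscr K$ be the family of nonempty compact subsets of $\mathbb R^n$. The excess and the Hausdorff distance are
$$e(A,B):=\max_{x\in A}d(x,B),\qquad h(A,B):=\max\{e(A,B),e(B,A)\}=\sup_u|d(u,A)-d(u,B)|.$$
Continuity and Hölder continuity of maps into $\mathscr K$ refer to $h$. We write $X\lesssim Y$ if $X\le LY$ for a constant $L$, and $|E|$ for the Lebesgue measure of $E\subseteq\mathbb R$.

For real $k>1$, put $m=\lceil k\rceil-1$. A curve $c:[0,1]\to\mathbb R^d$ is of class $\mathcal C^k$ if it is $C^m$ and $c^{(m)}$ is $(k-m)$-Hölder. Thus $\mathcal C^3=C^{2,1}$. We let $\|c\|_k$ be the largest of this Hölder constant and the sup norms of $c^{(1)},\dots,c^{(m)}$. A function $v$ is in weak $L^p$ if $|\{|v|>\lambda\}|\lesssim\lambda^{-p}$ for all $\lambda>0$.

**Definition 2.1.** [2] Let $x_0\in S(w_0)$. The variational set of type 2, $\overline W(S,(w_0,x_0))$, consists of all $v$ for which there exist $r_j>0$ and $(w_j,v_j)\to(w_0,v)$ with $x_0+r_jv_j\in S(w_j)$. Requiring also $r_j\to0$ gives the variational set of type 1, $V(S,(w_0,x_0))$.

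For a constant map with value $A$, these are the radial cone and the contingent cone $T(A,x_0)$, respectively.

**Definition 2.2.** (cf. [12]) Let $\theta\in(0,1]$. A set $A\in\mathscr K$ is $\theta$-convex with constant $\kappa$ if
$$d(z-x,T(A,x))\le\kappa|z-x|^{1+\theta},\qquad\forall x,z\in A.$$
A family of sets is uniformly $\theta$-convex if one $\kappa$ serves for all its members.

**Remark 2.1.** Convex sets are $1$-convex with $\kappa=0$. Sets whose reach is bounded away from zero are uniformly $1$-convex [16, Theorem 4.18]. By Taylor's formula, the image of a compact convex set under a bi-Lipschitz $C^{1,\theta}$ map is $\theta$-convex, with $\kappa$ controlled by the constants of the map.

**Definition 2.3.** The length $\operatorname{len}(A)$ of a path $A:I\to\mathscr K$ is the supremum of $\sum_ih(A(t_i),A(t_{i+1}))$ over finite increasing sequences in $I$. The path is absolutely continuous if, for some $v\in L^1(I)$,
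$$h(A(t),A(t'))\le\int_t^{t'}v,\qquad\forall t<t'.$$

In that case, the speed $\lim_{r\to0}h(A(t+r),A(t))/|r|$ exists almost everywhere and is the least such $v$ [17, Theorem 1.1.2].

We freely use cell decomposition, generic smoothness, semialgebraic choice, and the Łojasiewicz inequality [18, 19]. The last of these shows that a continuous semialgebraic map from a compact set into $\mathscr K$ is Hölder.

A set has *complexity at most $N$* if it is described by at most $N$ polynomials of degree at most $N$. The complexity of a map is that of its graph. A fixed first-order construction preserves boundedness of complexity. A function of one variable of bounded complexity is $C^1$ and monotone on the intervals between a bounded number of points.

An *arc* is a continuous semialgebraic map $\gamma$ from a compact interval into a Euclidean space, and $\operatorname{diam}\gamma$ is the diameter of its image. For arcs of bounded complexity, the Euclidean length is $\lesssim\operatorname{diam}\gamma$.

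**Lemma 2.1.** [13, 14] *For each $l$, there is $M_l$ with the following property. Every semialgebraic set $X\subseteq\mathbb R^s\times\mathbb R^l$ is a finite union of semialgebraic sets $Y$ such that any two points $z,z'$ of a fiber $Y_b$, $b\in\mathbb R^s$, are joined in $Y_b$ by an arc of length at most $M_l|z-z'|$.*

**Lemma 2.2.** (Yomdin–Gromov; see [20]) *A one-dimensional semialgebraic subset of $[0,1]^d$ of complexity at most $N$ is the union of the images of at most $L(d,N,m)$ analytic semialgebraic maps on $(0,1)$ whose derivatives of orders $1,\dots,m$ are bounded by $1$.*

**Lemma 2.3.** [21, Chapter 11] *Fix the number of variables and the logical shape of a first-order formula with one free variable. There is $L$ such that, whenever its polynomials have degree at most $N\ge2$, the subset of $\mathbb R$ it defines has at most $N^L$ connected components.*

We need the following standard consequences of Lemma 2.1; compare [22, Section 3.1].

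**Lemma 2.4.** *(i) Let $H_b\subseteq\mathbb R\times\mathbb R^l$ be a semialgebraic family such that every $C^1$ arc $(\tau,z)$ in $H_b$ satisfies $|\dot\tau|\le\epsilon|\dot z|$. Then $H_b$ is a union of semialgebraic sets, bounded in number independently of $b$, on each of which $|\tau-\tau'|\le M_l\epsilon|z-z'|$.*

*(ii) A nowhere dense semialgebraic subset of $\mathbb R^l$ is covered by finitely many graphs of Lipschitz semialgebraic functions defined on coordinate hyperplanes.*

*Proof.* (i) No $H_b$ contains a segment parallel to the $\tau$-axis. Hence a cell decomposition writes the family as finitely many graphs of continuous functions of $(b,z)$. Apply Lemma 2.1 to their domains, lift the connecting arcs to the graphs, and integrate.

(ii) Split the set into $C^1$ manifolds of dimension less than $l$. Split each again according to an index $i$ such that some unit normal has $i$th coordinate at least $l^{-1/2}$. Part (i) applies with $\tau=x_i$ and $\epsilon=\sqrt l$. Extend the resulting Lipschitz functions by McShane's formula, which preserves semialgebraicity. □

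## 3. A Chain Rule in the Hausdorff Distance

In this section, $D\subseteq\mathbb R^d$ is compact and semialgebraic, and $S:D\to\mathscr K$ is continuous with semialgebraic graph. We fix a rational $\beta\in(0,1)$ and put
$$k:=\frac1\beta,\qquad p:=\frac1{1-\beta}.$$

**Definition 3.1.** The map $S$ satisfies the *arc condition of order $\beta$* if, for every $N$, there is $L_N$ such that
$$\operatorname{len}(S\circ\gamma)\le L_N(\operatorname{diam}\gamma)^\beta$$
for all arcs $\gamma$ in $D$ of complexity at most $N$.

The infinitesimal counterpart is as follows.

**Definition 3.2.** A *gauge* on $\mathbb R^l$ is a semialgebraic function $\nu:\mathbb R^l\times\mathbb R^l\to[0,\infty]$ such that each $\nu(x,\cdot)$ is subadditive, absolutely homogeneous, and zero at $0$. It is *admissible* if, for every $N$, there is $L_N$ with $\int\nu(\gamma,\dot\gamma)\,dt\le L_N(\operatorname{diam}\gamma)^\beta$ for all arcs of complexity at most $N$.

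We first show that every admissible gauge is controlled by finitely many scalar functions.

**Proposition 3.1.** *Let $\nu$ be an admissible gauge on $\mathbb R^l$. There are finitely many Lipschitz semialgebraic functions $g_i:\mathbb R^l\to\mathbb R$ and a dense open semialgebraic set on which the functions $|g_i|^\beta$ are $C^1$ and*
$$\nu(x,v)\lesssim\sum_i\big|\langle\nabla|g_i|^\beta(x),v\rangle\big|,\qquad\forall v\in\mathbb R^l.\tag{3.1}$$

*Proof.* We use induction on $l$. The case $l=0$ is trivial.

Let $\mathbf e_1,\dots,\mathbf e_l$ be the standard basis. By admissibility and Fubini's theorem, each $\nu(\cdot,\mathbf e_i)$ is finite almost everywhere. Choose a nonempty closed nowhere dense semialgebraic set $Z$ outside which each $\nu(\cdot,\mathbf e_i)$ is $C^1$ and its $i$th partial derivative has locally constant sign.

Let $x\notin Z$ and $r=d(x,Z)$. By monotonicity, $\nu(\cdot,\mathbf e_i)\ge\nu(x,\mathbf e_i)$ on one of the two open segments from $x$ to $x\pm r\mathbf e_i$. Hence $r\nu(x,\mathbf e_i)\lesssim r^\beta$, and subadditivity gives
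$$\nu(x,v)\lesssim d(x,Z)^{\beta-1}|v|.\tag{3.2}$$

Cover $Z$ as in Lemma 2.4(ii). Each graph is the zero set of a Lipschitz function $g(x)=x_i-\xi(\hat x)$, where $\hat x$ denotes $x$ with the $i$th coordinate removed. Associate with it the set
$$X_g:=\{x\mid g(x)\ne0,\ \xi\text{ is }C^1\text{ near }\hat x,\ \nu(x,v)\le L|g(x)|^{\beta-1}|v|\ \ \forall v\}.$$
If the graph contains a point of $Z$ nearest to $x$, then $|g(x)|\lesssim d(x,Z)$. By (3.2), for large $L$ the sets $X_g$ cover $\mathbb R^l$ up to a nowhere dense set. It suffices to treat one of them, say with $i=l$.

Define a gauge on $\mathbb R^{l-1}$ by
$$\bar\nu(\hat x,\hat v):=\sup\big\{\nu\big(x,(\hat v,\langle\nabla\xi(\hat x),\hat v\rangle)\big)\ \big|\ x=(\hat x,x_l)\in X_g\big\},\qquad\sup\emptyset:=0.$$
Since $v=(\hat v,\langle\nabla\xi,\hat v\rangle)+\langle\nabla g,v\rangle\mathbf e_l$, we have on $X_g$
$$\nu(x,v)\le\bar\nu(\hat x,\hat v)+\frac L\beta\big|\langle\nabla|g|^\beta(x),v\rangle\big|.$$
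The induction hypothesis therefore finishes the proof once $\bar\nu$ is shown to be admissible.

Let $\gamma$ be an arc in $\mathbb R^{l-1}$ of complexity at most $N$ and diameter $\delta>0$, and let $Q>0$. Where $\bar\nu(\gamma,\dot\gamma)>0$, put $w=(\dot\gamma,\langle\nabla\xi(\gamma),\dot\gamma\rangle)$ and choose a semialgebraic function $s(t)$ such that
$$x(t):=(\gamma(t),\xi(\gamma(t))+s(t))\in X_g,\qquad\nu(x(t),w(t))\ge\tfrac12\min\{\bar\nu(\gamma,\dot\gamma),Q\}.$$
Its complexity can be bounded independently of $Q$ and $\gamma$. Apart from finitely many points, its domain splits into boundedly many intervals on each of which $s$ is $C^1$, monotone, and of constant sign, and one of the following cases holds.

Case I. $|s|\ge\delta$. Then $\int\nu(x,w)\lesssim\delta^{\beta-1}\int|\dot\gamma|\lesssim\delta^\beta$.

Case II. $|s|<\delta$. Then $x(\cdot)$ extends to an arc of diameter $\lesssim\delta$, and $w=\dot x-\dot s\,\mathbf e_l$. Hence
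$$\int\nu(x,w)\le\int\nu(x,\dot x)+L\int|s|^{\beta-1}|\dot s|\lesssim\delta^\beta.$$

Summing over the intervals and letting $Q\to\infty$ shows that $\bar\nu$ is admissible. □

Next, we estimate the functions in (3.1) along smooth curves. For linear $g$, this is the theorem of Ghisi and Gobbino [10].

**Proposition 3.2.** *Let $g:\mathbb R^d\to\mathbb R$ be Lipschitz and semialgebraic, and let $\|c\|_k\le B$. Then $f=|g\circ c|^\beta$ is absolutely continuous, and $|\{|\dot f|>\lambda\}|\le L\lambda^{-p}$ for all $\lambda>0$, where $L$ depends only on $g,\beta,B$.*

*Proof.* We may assume that $g$ is $1$-Lipschitz. Being semialgebraic, it has one-sided directional derivatives, so $u=g\circ c$ has the right derivative $\dot u_+(t)=g'(c(t);\dot c(t))$. Put
$$E:=\{t\in(0,1)\mid u(t)\ne0,\ |\dot u_+(t)|>2\lambda|u(t)|^{1-\beta}\}.$$
It suffices to prove $|E|\lesssim\lambda^{-p}$. Indeed, $f$ is continuous, is locally Lipschitz on $\{u\ne0\}$, and vanishes elsewhere. The estimate makes $\dot f$ integrable on $\{u\ne0\}$, and both assertions follow.

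Set
$$R:=2M_{d+1}(B+2),\qquad\sigma:=\Big(\frac{kR+B}\lambda\Big)^p.$$
We may suppose that $\sigma\le1/2$, since $|E|\le1$. The Borel set
$$\widetilde E:=\{(t,s)\mid t\in E,\ |u(t)|\le s\le2|u(t)|\}$$
has measure $|E|\log2$ with respect to $dt\,ds/s$, and on it $|\dot u_+(t)|>\lambda s^{1-\beta}$. For $t_0\in\mathbb R$, consider the slice
$$\Sigma(t_0):=\{\tau>0\mid(t_0+\tau^\beta,\sigma\tau)\in\widetilde E\}.$$
By Fubini's theorem,
$$|E|\log2=\int_{\mathbb R}\int_{\Sigma(t_0)}\frac{d\tau}\tau\,dt_0.\tag{3.3}$$
For $\tau\in\Sigma(t_0)$ and $t=t_0+\tau^\beta$, we have
$$B\ge|\dot u_+(t)|>(kR+B)\tau^{1-\beta}.\tag{3.4}$$
Thus $\tau<1$, and only $t_0\in(-1,1)$ contribute to (3.3).

Fix such a $t_0$. Extend $c$ to the left of $0$ by its Taylor polynomial of degree $\lceil k\rceil-1$, and let $P$ be the Taylor polynomial of that degree at $t_0$. With $t=t_0+\tau^\beta\le1$, we have $|\dot c(t)-\dot P(t)|\le B\tau^{1-\beta}$. Hence $z(\tau):=c(t)-P(t)$ is $B$-Lipschitz in $\tau$. Define
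$$G(\tau,z):=g(P(t_0+\tau^\beta)+z),\qquad\tau>0,\ z\in\mathbb R^d.$$
As $t_0$ and $P$ vary, these functions form one semialgebraic family. They are locally Lipschitz, and $1$-Lipschitz in $z$. For $\tau\in\Sigma(t_0)$, the definition of $\widetilde E$ and (3.4) give
$$|G(\tau,z(\tau))|\le\sigma\tau,\qquad|(\partial_\tau^+G)(\tau,z(\tau))|>R.\tag{3.5}$$

Let $O$ be the open set on which $G$ is $C^1$ and $|\partial_\tau G|>R$. The points in (3.5) lie in the closure of $O$. Otherwise $|\partial_\tau G|\le R$ almost everywhere near such a point, and $G$ would be $R$-Lipschitz in $\tau$ there.

Apply Lemma 2.4(i), with $\epsilon=2/R$, to the set $\{(\tau,G(\tau,z),z)\mid(\tau,z)\in O\}$, and take closures. We find that $\Sigma(t_0)$ is covered by at most $N_0$ sets, with $N_0$ independent of $t_0,c,\lambda$, on each of which
$$R|\tau-\tau'|\le2M_{d+1}\big(\sigma(\tau+\tau')+B|\tau-\tau'|\big).$$
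By the choice of $R$, this gives $|\tau-\tau'|\le\sigma\max\{\tau,\tau'\}$, and so $|\log(\tau/\tau')|\le2\sigma$. Now (3.3) yields $|E|\log2\le4N_0\sigma$, as required. □

We can now prove the chain rule.

**Theorem 3.1.** *Consider the following statements.*

*(i) $S$ satisfies the arc condition of order $\beta$.*

*(ii) There are Lipschitz semialgebraic functions $g_1,\dots,g_s$ on $\mathbb R^d$ and a constant $L$ such that, with $\Phi(a):=(a,|g_1(a)|^\beta,\dots,|g_s(a)|^\beta)$,*
$$\operatorname{len}(S\circ c)\le L\operatorname{len}(\Phi\circ c)\quad\text{for every continuous curve }c\text{ in }D.$$

*(iii) For every $\mathcal C^k$ curve $c$ in $D$, the path $S\circ c$ is absolutely continuous and its speed is in weak $L^p$, uniformly for bounded $\|c\|_k$.*

*(iv) For every $\mathcal C^k$ curve $c$ in $D$, the path $S\circ c$ has finite length.*

*Then (i) ⇒ (ii) ⇒ (iii) ⇒ (iv). If $D$ is convex, all four statements are equivalent.*

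*Proof.* (i) ⇒ (ii). We claim that, for every semialgebraic $X\subseteq D$, there are $\Phi$ of the stated form, a constant $L$, and a countable Borel cover of $X$ on each member of which
$$h(S(a),S(a'))\le L|\Phi(a)-\Phi(a')|.\tag{3.6}$$
We argue by induction on $l=\dim X$. Finite sets are trivial, and adding components to $\Phi$ preserves (3.6).

Up to a set of smaller dimension, $X$ is a finite union of sets $\chi(\Omega)$. Here $\Omega\subseteq\mathbb R^l$ is open and semialgebraic, and $\chi$ is a semialgebraic $C^1$ map with bounded derivative which is a right inverse of a coordinate projection $\pi$. For one such set, put $\varphi(x,u):=d(u,S(\chi(x)))$. Let $O\subseteq\Omega\times\mathbb R^n$ be the dense open set on which $\varphi$ is $C^1$, and define the gauge
$$\nu(x,v):=\sup\{|\langle\nabla_x\varphi(x,u),v\rangle|\mid(x,u)\in O\},\qquad\sup\emptyset:=0.$$

Along an arc $\gamma$ in $\Omega$, the increments of the length of $S\circ\chi\circ\gamma$ dominate those of every $\varphi(\gamma(\cdot),u)$. The derivative of this length is thus at least $\nu(\gamma,\dot\gamma)$ almost everywhere. For bounded complexity, it follows that
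$$\int\nu(\gamma,\dot\gamma)\le\operatorname{len}(S\circ\chi\circ\gamma)\lesssim(\operatorname{diam}\chi\circ\gamma)^\beta\lesssim(\operatorname{diam}\gamma)^\beta.$$
An arc of bounded complexity in $\mathbb R^l$ meets $\Omega$ in boundedly many intervals, so $\nu$ is admissible.

Proposition 3.1 gives (3.1) on a dense open semialgebraic subset $\Omega'$ of $\Omega$. For $x,x'$ in a ball contained in $\Omega'$, we obtain
$$|\varphi(x',u)-\varphi(x,u)|\lesssim\sum_i\int_0^1\big|\langle\nabla|g_i|^\beta(x+t(x'-x)),x'-x\rangle\big|\,dt.$$
Indeed, for almost every $(x,x',u)$, only finitely many points of $[x,x']\times\{u\}$ lie outside $O$. The other triples follow by continuity.

If the ball is so small that each $\nabla|g_i|^\beta$ oscillates by at most $1$ on it, the $i$th integral is at most
$$\big||g_i(x')|^\beta-|g_i(x)|^\beta\big|+|x'-x|.$$
Taking the supremum over $u$ gives (3.6) on the image of the ball, with the functions $g_i\circ\pi$ and with $L$ independent of the ball. Countably many such balls cover $\Omega'$, and the rest has smaller dimension. This proves the claim.

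Take $X=D$ and make the cover disjoint. Since $\Phi$ is a homeomorphism onto its image, (3.6) gives $\mathcal H^1(S(Y))\le L\mathcal H^1(\Phi(Y))$ for compact $Y\subseteq D$. Here $\mathcal H^1$ is the one-dimensional Hausdorff measure, and $S(Y)$ is regarded as a subset of the metric space $\mathscr K$. The diameter of a connected set is at most its $\mathcal H^1$ measure. With $Y=c([t,t'])$, we get
$$h(S(c(t)),S(c(t')))\le L\operatorname{len}(\Phi\circ c|_{[t,t']}),$$
which proves (ii).

(ii) ⇒ (iii) follows by applying (ii) on subintervals and using Proposition 3.2. The implication (iii) ⇒ (iv) is clear.

(iv) ⇒ (i) for convex $D$. Suppose that (i) fails. We first find, for every $j\ge1$, a number $T_j\in(0,4^{-j}]$ and a $1$-periodic $C^\infty$ map $\psi_j:\mathbb R\to D$, constant near the integers, such that
$$|\psi_j^{(i)}|\le T_j^k\quad(1\le i\le\lceil k\rceil),\qquad\operatorname{len}(S\circ\psi_j|_{[0,1]})\ge4^jT_j.\tag{3.7}$$

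For some fixed complexity, the ratio $\operatorname{len}(S\circ\gamma)/(\operatorname{diam}\gamma)^\beta$ is unbounded. Given $\epsilon>0$, each such arc can be cut into boundedly many pieces that are constant or injective and have diameter at most $\epsilon$. Hence the ratio is unbounded on injective arcs of diameter at most $\epsilon$.

By Lemma 2.2 and rescaling, such an arc is covered by boundedly many charts whose derivatives of orders $1,\dots,\lceil k\rceil$ are $\lesssim\operatorname{diam}\gamma$. The lengths of $S$ along the charts sum to at least $\operatorname{len}(S\circ\gamma)$. We can therefore select a chart and a compact subinterval on which the length, divided by $(\operatorname{diam}\gamma)^\beta$, is as large as we wish. Run across this subinterval and back with a fixed smooth profile. This gives (3.7), with $T_j$ a fixed multiple of $(\operatorname{diam}\gamma)^\beta$.

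These properties survive passage to a subsequence, so we may assume that $|\psi_j(0)-a_*|\le2^{-j^2}$ for some $a_*\in D$. Put $c(0)=a_*$ and define $c$ on $[2^{-j},2^{1-j}]$ as follows.

- On the left half, $c$ runs along the segment from $\psi_{j+1}(0)$ to $\psi_j(0)$, with a fixed smooth profile that is constant near the ends.
- On the right half, $c$ runs through $\lfloor2^{-j-1}/T_j\rfloor$ periods of $\psi_j$, with a linear change of time.

On the left halves, $|c^{(i)}|\lesssim2^{ij-j^2}$. On the right halves, $|c^{(i)}|\le T_j^{k-i}$ for $1\le i\le\lceil k\rceil$. So the derivatives of orders $1,\dots,m=\lceil k\rceil-1$ tend to $0$ at $0$, and on each right half
$$|c^{(m)}(t)-c^{(m)}(t')|\le\min\{2T_j^{k-m},T_j^{k-m-1}|t-t'|\}\le2|t-t'|^{k-m}.$$
All derivatives vanish at the junctions, so $c\in\mathcal C^k$. By (3.7), the $j$th interval contributes at least $2^{j-2}$ to $\operatorname{len}(S\circ c)$. Thus (iv) fails. □

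**Corollary 3.1.** *Let $D$ be convex. Either $S$ has infinite length along some $C^\infty$ curve in $D$, or statement (iii) holds for some rational $\beta\in(0,1)$.*

*Proof.* If the arc condition holds for some order, apply Theorem 3.1. Otherwise, choose $\psi_j$ in (3.7) with $k=j+1$. After passing to a subsequence, the $j$th loop has an integer exponent $k_j\ge j+1$. In the construction above, every derivative of $c$ then tends to $0$ at $0$. Hence $c$ is $C^\infty$, and the length is still infinite. □

**Remark 3.1.** If $S$ is single-valued and $\alpha$-Hölder, then $S\circ\gamma$ is itself an arc of bounded complexity, so the arc condition holds with $\beta=\alpha$. For set-valued maps, length and diameter are no longer comparable. The next two sections show that the order can drop, or fail to exist.

## 4. Sensitivity Analysis of Variational Inequalities

From now on, $\alpha\in(0,1)$ and $\theta\in(0,1]$ are rational, and
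$$\eta:=\frac{\alpha\theta}{1+\theta},\qquad\beta:=\frac{\eta}{1-\alpha+\eta}=\frac{\alpha\theta}{1+\theta-\alpha},\qquad k:=\frac1\beta,\qquad p:=\frac1{1-\beta}=1+\frac\eta{1-\alpha}.\tag{4.1}$$
We first show that the triangle inequality for the excess is almost an equality when two consecutive excesses are attained at nearby points and in nearby directions.

**Definition 4.1.** Fix $\kappa\ge0$, and let $\varepsilon\ge0$. An *$\varepsilon$-witness* for a pair $(A,A')$ in $\mathscr K$ is a triple $\omega=(x,y,\zeta)$ with $x\in A$, $y\in A'$, and $|\zeta|\le1$, such that
$$|y-x|-\varepsilon\le e(A',A)\le\langle\zeta,y-x\rangle+\varepsilon,\tag{4.2}$$
$$\langle\zeta,z-x\rangle\le\kappa|z-x|^{1+\theta}+\varepsilon,\qquad\forall z\in A.\tag{4.3}$$

If $A$ is $\theta$-convex with constant $\kappa$, then a $0$-witness exists. Take $y\in A'$ farthest from $A$, take $x\in A$ nearest to $y$, and put $\zeta=(y-x)/|y-x|$, or $\zeta=0$ if $y=x$. Then $\zeta$ is polar to $T(A,x)$, which gives (4.3).

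Suppose moreover that $A$ and $A'$ lie in a fixed ball and are each changed by at most $\varepsilon\le1$ in the Hausdorff distance. Moving $x$ and $y$ into the new sets gives an $L_0\varepsilon$-witness, for a constant $L_0$.

**Lemma 4.1.** *Let $A_0,A_1,A_2\in\mathscr K$ lie in a fixed ball, and let $\varepsilon\le L_0$. For $i=0,1$, let $\omega_i$ be an $\varepsilon$-witness for $(A_i,A_{i+1})$ and put $e_i=e(A_{i+1},A_i)$. Then*
$$e_0+e_1-e(A_2,A_0)\lesssim|\omega_0-\omega_1|^{1+\theta}+(e_0+e_1)^{1+\theta}+\varepsilon.$$

*Proof.* Write $\omega_i=(x_i,y_i,\zeta_i)$ and $\Delta=|\omega_0-\omega_1|$. Let $z\in A_0$ be nearest to $y_1$, so that $|y_1-z|\le e(A_2,A_0)\le e_0+e_1$. The mutual distances of $x_0,y_0,x_1,y_1,z$ are $\lesssim\Delta+e_0+e_1+\varepsilon$. We have
$$\begin{aligned}e(A_2,A_0)\ge\langle\zeta_0,y_1-z\rangle={}&\langle\zeta_0,y_0-x_0\rangle+\langle\zeta_1,y_1-x_1\rangle\\&-\langle\zeta_0,z-x_0\rangle-\langle\zeta_1,y_0-x_1\rangle+\langle\zeta_0-\zeta_1,y_1-y_0\rangle.\end{aligned}$$
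By (4.2), the first two terms sum to at least $e_0+e_1-2\varepsilon$. Since $z\in A_0$ and $y_0\in A_1$, inequality (4.3) bounds the next two from below. The last term is at least $-\Delta^2$, and $\Delta^2\lesssim\Delta^{1+\theta}$ because $\Delta$ is bounded. □

We apply this lemma at all dyadic scales. Let $0<\delta\le1$, and let $A:[0,\delta]\to\mathscr K$ be $\alpha$-Hölder, with uniformly $\theta$-convex values in a fixed ball. Put $r_j=2^{-j}\delta$. Suppose that, for $j\ge1$, we are given semialgebraic maps $A_j:[0,\delta]\to\mathscr K$ with
$$h(A_j(t),A(t))\le r_j^2,\qquad\forall t.\tag{4.4}$$
The $L_0r_j^2$-witnesses for $(A_j(t),A_j(t+r_j))$ form a nonempty compact set. Let $\omega_j(t)$ be its lexicographic minimum, and put $E_j(t)=e(A_j(t+r_j),A_j(t))$. Partition $[0,\delta-r_j]$ into $N_j$ intervals or points on each of which $E_j$ and all coordinates of $\omega_j$ are monotone.

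**Proposition 4.1.** *In this setting, there are step functions $u_j$ with*
$$0\le u_j\lesssim r_j^{\alpha-1},\qquad\int_0^\delta u_j\lesssim N_jr_j^\eta,\tag{4.5}$$
*such that, for all $i\ge0$ and $t<t'$,*
$$e(A(t'),A(t))\lesssim\int_t^{t'}\Big(r_i^{\alpha-1}+\sum_{j>i}u_j\Big).\tag{4.6}$$
*The constants depend only on $n,\alpha,\theta,\kappa$, the Hölder constant of $A$, and the ball.*

*Proof.* On each dyadic interval $[t,t+r_j)$, set $v_j:=e(A(t+r_j),A(t))/r_j$. Then $v_j\lesssim r_j^{\alpha-1}$. With a large constant $L$, define
$$u_j:=\max\{0,\ v_j-(1+Lr_j^{\alpha\theta})v_{j-1}\}.$$
The first bound in (4.5) is clear. The second needs proof only when $r=r_j$ is below a fixed small constant.

Consider a dyadic interval $[t,t+2r)$ of the previous generation. Let $e_0,e_1\lesssim r^\alpha$ be the excesses of $A$ over its two halves, and let $\Delta_t=|\omega_j(t+r)-\omega_j(t)|$. Apply Lemma 4.1 to $A_j$ and use (4.4). The term $(e_0+e_1)^{1+\theta}\lesssim r^{\alpha\theta}(e_0+e_1)$ can be absorbed on the left, which gives
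$$e_0+e_1\le(1+Lr^{\alpha\theta})\,e(A(t+2r),A(t))+L(\Delta_t^{1+\theta}+r^2).$$
Now use $2\max\{e_0,e_1\}=e_0+e_1+|e_0-e_1|$ together with $ru_j\lesssim r^\alpha$. On this interval, we obtain
$$ru_j\lesssim\min\{r^\alpha,\Delta_t^{1+\theta}\}+r^2+|E_j(t+r)-E_j(t)|.$$
The minimum is at most the weighted geometric mean $r^\eta\Delta_t$. The total variations of $\omega_j$ and $E_j$ are $\lesssim N_j$ and $\lesssim N_jr^\alpha$, respectively. Summing over the intervals proves (4.5), since $\eta\le\alpha<1$.

The product $\prod_j(1+Lr_j^{\alpha\theta})$ is bounded. Iterating the definition of $u_j$, we get $v_J\lesssim r_i^{\alpha-1}+\sum_{j>i}u_j$ for every $J\ge i$. The triangle inequality for the excess now gives (4.6) for dyadic $t,t'$, and continuity gives it for all $t,t'$. □

**Theorem 4.1.** *Let $D$ be compact and semialgebraic. Let $S:D\to\mathscr K$ be semialgebraic and $\alpha$-Hölder, with uniformly $\theta$-convex values. Then $S$ satisfies the arc condition of the order $\beta$ in (4.1). Hence, for every $\mathcal C^k$ curve $c$ in $D$, the path $S\circ c$ is absolutely continuous with speed in weak $L^p$, where*
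$$k=\frac{1+\theta-\alpha}{\alpha\theta},\qquad p=\frac{1+\theta-\alpha}{(1+\theta)(1-\alpha)}.$$

*Proof.* An arc $\gamma$ of bounded complexity splits into boundedly many pieces of diameter at most $1$, each of which is constant or can be parametrized by its fastest coordinate. We may thus assume that $\gamma$ is $\sqrt d$-Lipschitz on $[0,\delta]$, where $\delta\le\min\{1,\operatorname{diam}\gamma\}$.

Apply Proposition 4.1 to $A=A_j=S\circ\gamma$, and also to the reversed path in order to bound the opposite excess. The numbers $N_j$ can be bounded in terms of the complexity alone. For every $i\ge0$, we obtain
$$\operatorname{len}(S\circ\gamma)\lesssim\delta r_i^{\alpha-1}+r_i^\eta.$$
Since $\delta^{1/(1-\alpha+\eta)}\le\delta$, we can choose $r_i$ within a factor $2$ of $\delta^{1/(1-\alpha+\eta)}$. Both terms are then $\lesssim\delta^\beta$. The remaining assertion follows from Theorem 3.1. □

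Now consider the solution map of the parametric variational inequality
$$M(a):=\{x\in K(a)\mid0\in G(a,x)+N_{K(a)}(x)\},\qquad a\in D.\tag{4.7}$$
Here $D$ is compact and semialgebraic, $K:D\to\mathscr K$ is semialgebraic with convex values, and $N_{K(a)}$ is the normal cone. The map $G:D\times\mathbb R^n\to\mathbb R^n$ is semialgebraic, and each $G(a,\cdot)$ is continuous and monotone.

**Corollary 4.1.** *If $M$ is continuous, then it is $\alpha$-Hölder for some rational $\alpha\in(0,1)$. For any such $\alpha$ and any curve $c$ in $D$ of class $\mathcal C^{2/\alpha-1}$, the path $M\circ c$ is absolutely continuous, with speed in weak $L^{(2-\alpha)/(2-2\alpha)}$.*

*Proof.* The map $M$ is semialgebraic. Its values are nonempty, compact, and convex by the Hartman–Stampacchia theorem and Minty's lemma. Apply the Łojasiewicz inequality, and then Theorem 4.1 with $\theta=1$. □

The following example shows that $k$ and $p$ are sharp for all the pairs $(\alpha,\theta)$ under consideration.

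**Example 4.1.** Let $D=[-1,1]\times[0,1]$ and $\phi(s)=\max\{0,1-s^2\}^2$. For $a_2>0$, put
$$\rho=a_2^{\beta/\theta},\qquad z=\min\{1,\max\{0,a_1/a_2\}\},\qquad f_a(x)=x^2+\tfrac12\rho^{1+\theta}\phi\Big(\frac{x-z}\rho\Big).$$
For $a_2=0$, put $f_a(x)=x^2$. Define
$$S(a):=\{(x,y)\mid|x|\le2,\ f_a(x)\le y\le5\}.$$

The functions $f_a$ are uniformly $C^{1,\theta}$ and at most $9/2$ on $[-2,2]$. By Remark 2.1, applied to $(x,s)\mapsto(x,(1-s)f_a(x)+5s)$, the values of $S$ are uniformly $\theta$-convex. For $\theta=1$ they are convex, since $\phi''\ge-4$. Moreover, $h(S(a),S(a'))$ is comparable to $\max_{|x|\le2}|f_a(x)-f_{a'}(x)|$.

We check that $S$ is $\alpha$-Hölder. The partial derivatives of $f_a$ in $z$ and $\rho$ are $O(\rho^\theta)$. Let $a_2\le a_2'$. Changing $z$ to $z'$ first changes $f_a$ by at most a constant times
$$\min\{\rho^{1+\theta},\rho^\theta|z-z'|\}\le\rho^{1+\theta-\alpha}|z-z'|^\alpha=(a_2|z-z'|)^\alpha\le(2|a-a'|)^\alpha.$$
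Changing $\rho$ to $\rho'$ then costs $\lesssim\rho'^{\,1+\theta}-\rho^{1+\theta}\lesssim|a-a'|^\alpha$, because $(1+\theta)\beta/\theta\ge\alpha$.

Along a smooth curve in $\{0<a_1<a_2\}$, the time derivatives of $f_a$ at the two points $z\pm\rho/2$ differ by $\frac32\rho^\theta|\dot z|$. Hence the speed is $\gtrsim a_2^\beta|\dot z|$. This has two consequences.

(a) The segment from $(0,\delta)$ to $(\delta,\delta)$ carries length $\gtrsim\delta^\beta$. So the arc condition fails for every order above $\beta$. By Theorem 3.1, for every $k'\in(1,k)$, the map $S$ has infinite length along some $\mathcal C^{k'}$ curve.

(b) Consider the $C^\infty$ curve $c(t)=(e^{-1/t}\sin(1/t),e^{-1/t^2})$, with $c(0)=0$, and put $\delta_j=e^{-(j\pi)^2}$. Near $t=1/(j\pi)$, the variable $z$ crosses $[0,1]$ in time $\delta_j^{1-o(1)}$, while $a_2$ stays comparable to $\delta_j$. If the speed is in $L^q$, Hölder's inequality gives $\delta_j^\beta\lesssim\delta_j^{(1-o(1))(1-1/q)}$. Hence $q\le p$.

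For $\theta=1$, the map $S$ is of the form (4.7). Take a fixed box containing all values of $S$, and let $G(a,\cdot)$ be the gradient of $\frac12d(\cdot,S(a))^2$. Thus Corollary 4.1 is sharp as well.

## 5. Sensitivity Analysis of Equilibrium Problems

Let $C\subsetneq\mathbb R^m$ be a closed convex semialgebraic cone with nonempty interior. For $w\in[0,1]$, we study the weak set-valued equilibrium problem of [3, 4], whose solution set is
$$S(w):=\{x\in K(w)\mid F(x,y,w)\cap(-\operatorname{int}C)=\emptyset,\ \forall y\in K(w)\}.$$
We assume that
$$K(w)=K_0(b(w)),\qquad F(x,y,w)=\{f(x,y,w,\xi)\mid\xi\in\Xi\}.\tag{5.1}$$
Here $D$ and $\Xi$ are nonempty compact semialgebraic sets, and $K_0:D\to\mathscr K$ is continuous and semialgebraic. The maps $b:[0,1]\to D$ and $f$ are $C^\infty$, and need not be semialgebraic. The solutions are the zeros in $K(w)$ of
$$\operatorname{gap}(x,w):=\max\{d(z,\mathbb R^m\setminus(-\operatorname{int}C))\mid z\in F(x,y,w),\ y\in K(w)\}.$$

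**Definition 5.1.** The map $S$ is *Robinson metrically regular of order $\sigma\in(0,1]$* if its values are nonempty and there is $\mu>0$ such that
$$d(x,S(w))\le\mu\operatorname{gap}(x,w)^\sigma,\qquad\forall w\in[0,1],\ x\in K(w).$$

This is a uniform Hölder version of the property in [5], with the gap function as residual. For scalar problems, this residual coincides with the one used in [4].

**Theorem 5.1.** *Assume (5.1), and let $S$ be Robinson metrically regular of some order $\sigma$. Then $S$ is Hölder continuous. Suppose in addition that its values are uniformly $\theta$-convex, and let $\alpha\in(0,1)$ be any rational Hölder exponent of $S$. Then $S$ is absolutely continuous, and its speed is in $L^q$ whenever*
$$1\le q<\frac{1+\theta-\alpha}{(1+\theta)(1-\alpha)}.$$

*Proof.* Let $\alpha_0\in(0,1]$ be a Hölder exponent of $K_0$. We work on a fixed cube containing all relevant arguments of $f$.

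We start with a stability estimate. Suppose that $K(w)$ and $f(\cdot,\cdot,w,\cdot)$ are changed by at most $\varepsilon\le1$, in the Hausdorff distance and the sup norm, respectively. Let $x$ be feasible for the changed problem, with gap at most $\varepsilon$. Since $f$ is Lipschitz on the cube, a point $x'\in K(w)$ nearest to $x$ has $\operatorname{gap}(x',w)\lesssim\varepsilon$. Therefore
$$d(x,S(w))\lesssim\varepsilon^\sigma.\tag{5.2}$$
Comparing the problems at two values of $w$ shows that $S$ is $\alpha_0\sigma$-Hölder.

By Jackson's theorem, there are polynomials $f_N$ and $b_N$ of degree at most $N$ which approximate $f$ and $b$ uniformly within $\varepsilon_N$, where $\varepsilon_N=O(N^{-l})$ for every $l$. Let $S_N(w)$ be the closure of the set of all $x$ for which there is $a\in D$ such that $|a-b_N(w)|\le\varepsilon_N$, $x\in K_0(a)$, and
$$d\big(f_N(x,y,w,\xi),\mathbb R^m\setminus(-\operatorname{int}C)\big)\le\varepsilon_N,\qquad\forall y\in K_0(a),\ \xi\in\Xi.$$
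The choice $a=b(w)$ shows that $S(w)\subseteq S_N(w)$. Every $a$ allowed above satisfies $h(K_0(a),K(w))\lesssim\varepsilon_N^{\alpha_0}$. By (5.2),
$$h(S_N(w),S(w))\lesssim\varepsilon_N^{\alpha_0\sigma}.$$

Apply Proposition 4.1 with $\delta=1$, $A=S$, and $A_j=S_{N(j)}$, where $N(j)\ge2$ is the least degree for which (4.4) holds. By the rapid decay of $\varepsilon_N$, we have $N(j)=O(r_j^{-\epsilon})$ for every $\epsilon>0$.

The functions $\omega_j$ and $E_j$ are defined by first-order formulas whose shape does not depend on $j$ and whose polynomials have degree $O(N(j))$. The same is true of the finite set of points near which one of their coordinates fails to be continuous and either constant or strictly monotone. By Lemma 2.3, we can take $N_j=O(r_j^{-\epsilon})$ for every $\epsilon>0$. Thus (4.5) gives
$$\int_0^1u_j^q=O\big(r_j^{\,\eta-(1-\alpha)(q-1)-\epsilon}\big).$$
By (4.1), the exponent is positive when $q<p$ and $\epsilon$ is small. Hence $\sum_ju_j\in L^q$. Inequality (4.6) with $i=0$, applied to $S$ and to the reversed path, completes the proof. □

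**Remark 5.1.** The conclusion can fail for every $q>p$. Take $f=0$, let $K_0$ be the map of Example 4.1, and let $b$ be the curve in part (b) of that example.

Absolute continuity allows the variational sets to be integrated, with one bound for all solutions.

**Corollary 5.1.** *Under all the assumptions of Theorem 5.1, let $v$ be the speed of $S$. For every $w_0\in[0,1]$ and $x_0\in S(w_0)$, there is a selection $x(w)\in S(w)$ such that*
$$x(w)=x_0+\int_{w_0}^w\dot x(t)\,dt,$$
*where $\dot x(t)\in V(S,(t,x(t)))\subseteq\overline W(S,(t,x(t)))$ and $|\dot x(t)|\le v(t)$ for almost every $t$.*

*Proof.* We use a classical selection argument; cf. [23]. On a grid containing $w_0$, start at $x_0$ and choose successive nearest points in both directions. Then $|x(w')-x(w)|\le\int_w^{w'}v$ for grid points $w<w'$. As the mesh tends to zero, a subsequence of the linear interpolants converges uniformly to a selection satisfying this inequality everywhere. Where the selection is differentiable, its derivative lies in $V$ by Definition 2.1. □

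Finally, we show that Robinson metric regularity of positive order is not enough by itself. The device of a moving gap goes back to the examples of continuous maps without continuous selections in [24].

**Example 5.1.** Let $K=[-3,3]$, $C=\mathbb R_+^2$, and $D=\{a\in\mathbb R^2\mid|a_1|\le a_2\le1\}$. Consider the polynomial bifunction
$$F(x,y,a)=(y-x)^2\,\big(a_2x-a_1-a_2^2,\ a_1-a_2x-a_2^2\big).$$
Its solution map is given by $S(0)=K$ and
$$S(a)=K\setminus(z-a_2,z+a_2),\qquad z=a_1/a_2,\quad a_2>0.$$
This map is continuous. The functions $d(x,S(a))$ and $\operatorname{gap}(x,a)$ are continuous and semialgebraic on $K\times D$, and they have the same zeros. The Łojasiewicz inequality thus gives Robinson metric regularity of some positive order, uniformly on $D$.

For $a_2>0$ and $a'$ close to $a$, we have $h(S(a),S(a'))=|z-z'|+|a_2-a_2'|$. Along the $C^\infty$ curve $a(w)=e^{-1/w}(\sin(1/w),1)$, with $a(0)=0$, we have $z=\sin(1/w)$. So the solution set has infinite length. The resulting problem satisfies every assumption of Theorem 5.1 except uniform $\theta$-convexity.

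## 6. Concluding Remarks

For continuous semialgebraic compact-valued maps on a compact convex set, the behavior of the whole value along smooth curves is decided on semialgebraic arcs. Hölder continuity does not determine this behavior. Together with a uniform rate at which radial directions approach the contingent cone, it gives the sharp exponents (4.1). The same rate yields absolute continuity for the smooth equilibrium problems (5.1) under Robinson metric regularity of any positive order. We have not decided whether the speed in Theorem 5.1 belongs to weak $L^p$, nor how many derivatives of the bifunction that theorem needs.
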